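# Near-Optimality of the √ν Interior-Point Bound for Nonlinear Systems with Complex Symmetric Jacobian Matrices on Nontangential Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the cost of solving $F(u)=0$ when $F$ is holomorphic on a convex domain in $\mathbb C^n$ and $F'=W+\mathrm iT$, with $W$ positive definite and $T$ positive semi-definite. The zero is assumed to lie inside a convex body that has a $\nu$-self-concordant barrier and approaches the boundary of the domain only nontangentially, with constant $\beta$. A barrier Newton method then solves the system in $\beta\sqrt\nu$ steps, times a logarithm of the accuracy and of geometric data. The count contains no Hölder constant and no condition number of the Jacobian.

Our main result is that the exponent $1/2$ of $\nu$ cannot be lowered. We construct spectrahedra on which, at inverse polynomial accuracy, this method takes $O(\sqrt\nu\ln^2\nu)$ steps and every deterministic method needs $\Omega(\sqrt\nu/\ln^{5/2}\nu)$ rounds. Each round may contain polynomially many exact evaluations of $F$ and $F'$. The construction also applies to the Nesterov–Nemirovskii bounds for barrier-compatible convex functions and for barriers given by an oracle. At constant accuracy, these bounds are optimal up to logarithmic factors among all randomized methods that use local information. Without the nontangential condition, deterministic methods can need $\Omega(n)$ evaluations even for $\nu=2$.

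**Keywords** Complex symmetric Jacobian matrix · Nonlinear systems · Global convergence · Self-concordant barrier · Oracle complexity

**Mathematics Subject Classification** 65H10 · 65Y20 · 90C51

## 1 Introduction

We consider the nonlinear system

$$F(u)=0,\tag{1}$$

where $F\colon\mathbb D\to\mathbb C^n$ is complex differentiable, hence holomorphic, on an open convex set $\mathbb D\subset\mathbb C^n$. Its Jacobian matrix has the form

$$F'(u)=W(u)+\mathrm iT(u),\qquad W(u)\succ0,\quad T(u)\succeq0,\tag{2}$$

with real symmetric $W(u)$ and $T(u)$. Discretized reaction-diffusion equations with complex coefficients are a standard source of such systems.

The usual solvers combine an outer Newton or modified Newton iteration with an inner splitting iteration. Examples are the Newton-HSS method [3] and the Newton-MHSS method [20]. Ma, Wu and Song [13] take the preconditioned accelerated generalized successive overrelaxation (PAGSOR) iteration [10] as the inner solver. They prove local convergence under a Hölder condition and leave the semilocal analysis open. Semilocal and global theorems for Newton-HSS were obtained in [9]. These results depend on constants such as $\|F'(u)^{-1}\|$ and a modulus of continuity of $F'$. They do not say how many Jacobians the structure (2) alone requires when no good initial guess is available.

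Interior-point theory suggests an answer. Nesterov and Nemirovskii [17, Sect. 3.2 and Chap. 7] solve convex and monotone problems that are compatible with a $\nu$-self-concordant barrier in $O(\sqrt\nu\ln(\nu/\varepsilon))$ Newton steps. The lower bounds known to us in that theory restrict the algorithm to short steps [18], to a neighborhood of the central path [1, 6], or to a family of primal-dual directions [19].

Oracle lower bounds such as [2, 4, 14, 15, 21] are expressed through Lipschitz constants in a fixed norm. Quasi-self-concordant functions come closer to the barrier setting. Such a function with constant $M$ on the Euclidean unit ball is compatible with a barrier of parameter $O(M^2)$. However, it can be minimized in about $M^{2/3}$ steps [5, 7], which corresponds to $\nu^{1/3}$. We know of no earlier bound of order $\sqrt\nu$ that applies to all methods.

In this paper we prove the following.

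1. If the zero lies inside a nontangential convex body, then (2) already implies compatibility. This gives a globally convergent method with a $\sqrt\nu$ bound (Theorem 1). The path-following argument follows [17].
2. On suitable spectrahedra and at inverse polynomial accuracy, no deterministic method improves this bound by more than logarithmic factors (Theorem 2). This is the main result. It covers all inner solvers and all rules for choosing parameters.
3. For real compatible functions and for barriers given by an oracle, the corresponding lower bound also holds for randomized methods with arbitrary local information (Theorem 3 and Corollary 1).
4. The nontangential condition cannot be omitted (Theorem 4).

The lower bound uses the familiar idea of a chain whose links are revealed in order [2, 4, 14, 15]. The new ingredient is a flow of positive semi-definite matrices through a layered network. The links become nonnegative on the whole domain, yet they remain hidden from every evaluation made too early.

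Section 2 describes the method, and Sect. 3 proves its convergence. Section 4 contains the lower bounds. Section 5 checks the assumptions on two examples, and Sect. 6 concludes.

## 2 The Barrier Newton (BN) Method

### 2.1 The Preconditioned Real Form

We identify $\mathbb C^n$ with $\mathbb R^{2n}$ and put $\langle x,y\rangle=\operatorname{Re}y^*x$. The Euclidean and spectral norms are denoted by $\|\cdot\|$, and $\|x\|_G^2=\langle Gx,x\rangle$.

Let $H=(1-\mathrm i)F$. This is the preconditioning of [10, 13] with $\omega=1$. The real Jacobian of $H$ is

$$H'=S+J,\qquad S=\begin{pmatrix}W+T&O\\O&W+T\end{pmatrix},\qquad J=\begin{pmatrix}O&W-T\\T-W&O\end{pmatrix}.$$

Here $S\succ0$ and $J$ is skew-symmetric, so $H$ is monotone. Since $\pm(T-W)\preceq W+T$, we also have

$$|\langle Jx,y\rangle|\le\|x\|_S\|y\|_S.\tag{3}$$

### 2.2 The BN Iteration

Let $K$ be a compact convex set with nonempty interior $\operatorname{int}K\subset\mathbb D$.

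**Definition 1** ([17]) Let $b\in C^3(\operatorname{int}K)$ be convex and tend to $+\infty$ at $\partial K$. It is a $\nu$-*self-concordant barrier* for $K$ if

$$|D^3b(u)[h,h,h]|\le2\|h\|_u^3,\qquad|Db(u)[h]|\le\sqrt\nu\,\|h\|_u,$$

where $\|h\|_u^2=D^2b(u)[h,h]$.

**Lemma 1** ([16, Chap. 5], [17, Chap. 2]) *Such a barrier has $\nu\ge1$ and a unique minimizer $u_0$. For $u\in\operatorname{int}K$ and $v\in K$:*

(i) $|D^3b(u)[h,x,y]|\le2\|h\|_u\|x\|_u\|y\|_u$;

(ii) *if $\|h\|_u<1$, then $u+h\in\operatorname{int}K$ and $\|x\|_{u+h}\le\|x\|_u/(1-\|h\|_u)$;*

(iii) $\langle\nabla b(u),v-u\rangle\le\nu$;

(iv) $\|v-u_0\|_{u_0}\le3\nu$.

The same references give three rules that we use below. Parameters add when barriers are added. Multiplying a barrier by a factor at least one multiplies its parameter by that factor. Finally, $-\ln\det$ on matrices of order $q$, restricted to an affine subspace that meets the positive definite cone, has parameter $q$.

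Put $R=\operatorname{diam}K$. We measure residuals relative to

$$\Gamma=\|F(u_0)\|+R\|F'(u_0)\|.$$

For $\beta\ge1$ and $t>0$, define

$$\Phi_t=tH+\beta^2\nabla b,\qquad G_t=tS+\beta^2\nabla^2b,\qquad\lambda_t(u)=\|\Phi_t(u)\|_{G_t(u)^{-1}}.$$

The method applies one damped inner sweep, based on the splitting $\Phi_t'=G_t+tJ$, to each Newton equation for $\Phi_t=0$.

**Algorithm 1** The BN method

1. Given $\beta$ and a positive integer $\ell$, start at the minimizer $u_0$ of $b$. Set $\tau=1/(60\beta\sqrt\nu)$ and $t_k=(1+\tau)^{\min\{k,\ell\}}/(15R\Gamma)$.
2. For $k=0,\dots,2\ell-1$, solve $G_{t_k}(u_k)h_k=-\frac12\Phi_{t_k}(u_k)$ and set $u_{k+1}=u_k+h_k$.

Each step uses one value of $F$, one Jacobian, and one real symmetric positive definite solve of order $2n$.

## 3 Global Convergence of the BN Method

**Assumption 1** We use the following conditions.

(A1) (The structure condition) $F$ is holomorphic and satisfies (2) on $\mathbb D$.

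(A2) (The nontangential condition) There is $\beta\ge1$ such that $u\pm h\in\operatorname{int}K$ implies $u+\zeta h\in\mathbb D$ for every complex $\zeta$ with $|\zeta|\le1/\beta$.

(A3) (The location condition) $F$ has a zero $u_*$, and $K$ contains the closed ball of radius $r>0$ about $u_*$.

Condition (A2) concerns only the two sets. It holds for some $\beta$ whenever $K\subset\mathbb D$. It also allows $K$ to touch $\partial\mathbb D$, as a narrow sector touches the boundary of a wider one.

**Lemma 2** *Under* (A1) *and* (A2), *for $u\in\operatorname{int}K$ and $G=G_t(u)$,*

$$|\langle\Phi_t''(u)[h,x],y\rangle|\le2\beta\|h\|_u\|x\|_G\|y\|_G.$$

*Proof* We use Carathéodory's coefficient argument. Let $\|h\|_u<1$. By Lemma 1(ii) and (A2), the matrix $\Lambda(\zeta)=(1-\mathrm i)F'(u+\zeta h)$ is holomorphic near the disc $|\zeta|\le1/\beta$. Its Hermitian part $P=W+T$ is harmonic and positive definite, and

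$$\Lambda'(0)=\frac\beta\pi\int_0^{2\pi}P(\mathrm e^{\mathrm i\varphi}/\beta)\,\mathrm e^{-\mathrm i\varphi}\,\mathrm d\varphi.$$

The Cauchy–Schwarz inequality and the mean value property give $|y^*\Lambda'(0)x|\le2\beta\|x\|_{S(u)}\|y\|_{S(u)}$. By homogeneity, for all $h$,

$$|\langle H''(u)[h,x],y\rangle|\le2\beta\|h\|_u\|x\|_{S(u)}\|y\|_{S(u)}.$$

Together with Lemma 1(i) and $\beta\ge1$, this bounds the required quantity by

$$2\beta\|h\|_u\big(t\|x\|_{S(u)}\|y\|_{S(u)}+\beta^2\|x\|_u\|y\|_u\big).$$

Another application of the Cauchy–Schwarz inequality completes the proof. ∎

**Lemma 3** *Assume* (A1), (A2) *and $\lambda=\lambda_t(u)\le0.1$. Let $h=-\frac12G_t(u)^{-1}\Phi_t(u)$. Then $u+h\in\operatorname{int}K$ and*

$$\lambda_t(u+h)\le0.78\lambda,\qquad G_t(u+h)\preceq1.11\,G_t(u).$$

*Proof* Write $G=G_t(u)$ and $\rho=\|h\|_G=\lambda/2\le0.05$. Since $\beta\|h\|_u\le\rho$, Lemma 1(ii) gives $u+sh\in\operatorname{int}K$ and $\beta\|h\|_{u+sh}\le\rho/(1-s\rho)$ for $0\le s\le1$. The matrix $G_t$ is the symmetric part of $\Phi_t'$. Integrating Lemma 2 with $x=y$ therefore yields

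$$(1-s\rho)^2G\preceq G_t(u+sh)\preceq(1-s\rho)^{-2}G.\tag{4}$$

This proves the matrix inequality. Lemma 2 and (4) also give

$$\|\Phi_t(u+h)-\Phi_t(u)-\Phi_t'(u)h\|_{G^{-1}}\le\int_0^1\frac{2(1-s)\rho^2}{(1-s\rho)^3}\,\mathrm ds=\frac{\rho^2}{1-\rho}.$$

By (3), the skew-symmetric matrix $\tilde J=tG^{-1/2}J(u)G^{-1/2}$ has norm at most one. Hence

$$\|\Phi_t(u)+\Phi_t'(u)h\|_{G^{-1}}\le\tfrac12\|I-\tilde J\|\lambda\le\lambda/\sqrt2.$$

Using (4) once more, we obtain

$$\lambda_t(u+h)\le\frac1{1-\rho}\Big(\frac\lambda{\sqrt2}+\frac{\rho^2}{1-\rho}\Big)\le0.78\lambda.\qquad∎$$

**Theorem 1** *Under Assumption 1, the BN iterates lie in $\operatorname{int}K$, and*

$$\|F(u_{2\ell})\|\le30\beta^2\nu\,(R/r)^2(1+\tau)^{-\ell}\,\Gamma.$$

*In particular, for $0<\varepsilon<1$, the residual $\varepsilon\Gamma$ is reached in $O\big(\beta\sqrt\nu\ln\frac{\beta\nu R}{r\varepsilon}\big)$ steps, with an absolute implied constant.*

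*Proof* Write $\lambda_k=\lambda_{t_k}(u_k)$ and $G^{(k)}=G_{t_k}(u_k)$. Lemma 1(ii) implies $\nabla^2b\succeq R^{-2}I$, so

$$\lambda_0\le\sqrt2\,t_0R\|F(u_0)\|<0.1.$$

We have $\Phi_{(1+\tau)t}=(1+\tau)\Phi_t-\tau\beta^2\nabla b$ and $G_{(1+\tau)t}\succeq G_t$. By Lemma 3 and induction,

$$\lambda_{k+1}\le0.078(1+\tau)+\tau\beta\sqrt\nu<0.1\qquad(k<\ell).$$

The parameter is constant in the remaining steps, so $\lambda_{2\ell}\le0.1\cdot0.78^\ell$. In every step, $G^{(k+1)}\preceq1.13\,G^{(k)}$.

If $\|e\|\le r$, then $u_*\pm e\in K$, and Lemma 1(iv) gives $\|e\|_{u_0}\le3\nu$. Thus

$$\|G^{(0)}\|\le0.1R^{-2}+(3\beta\nu/r)^2\le(4\beta\nu/r)^2.$$

For $u=u_{2\ell}$ and $t=t_\ell$, it follows that

$$\|\Phi_t(u)\|\le0.1(0.78\cdot1.13)^\ell\|G^{(0)}\|^{1/2}\le0.4\beta\nu/r.$$

Apply Lemma 1(iii) to $v=u_*+e$ and maximize over $\|e\|\le r$. Since $\langle H(u),u-u_*\rangle\ge0$, we get

$$r\beta^2\|\nabla b(u)\|\le\beta^2\nu+\langle\Phi_t(u)-tH(u),u-u_*\rangle\le\beta^2\nu+R\|\Phi_t(u)\|.$$

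Consequently,

$$t\|F(u)\|\le\|\Phi_t(u)\|+\beta^2\|\nabla b(u)\|\le2\beta^2\nu R/r^2.$$

Substituting the value of $t$ proves the theorem. ∎

## 4 Near-Optimality of the BN Method

A *method* is given $\mathbb D$, $K$ and $b$, and works in rounds. In each round it chooses points of $\mathbb D$ and receives the exact values of $F$ and $F'$ there. It finally returns a point $\hat u\in\mathbb D$. All other computation is free. We extend each method arbitrarily to sequences of answers that come from no admissible problem.

Throughout Sects. 4.1–4.3, $c\ge0$ is fixed and $N$ is a sufficiently large integer. Implied constants may depend on $c$. Put $p=\lceil(c+3)\ln N\rceil$, and let $B$ be the power of two with $48pN\le B<96pN$. Define

$$m=2p\log_2B,\qquad k_*=\lfloor N/m\rfloor-2,\qquad\delta=\frac1{4N},\qquad M=\lceil(c+7)\log_2N\rceil.$$

Then $k_*=\Theta(N/\ln^2N)$ and $(k_*+1)m<N$.

### 4.1 A Hidden Path in a Flow of Matrices

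We start from the standard construction of variables with limited independence [11]. Index the coordinates of $\mathbb R^B$ by the field $\mathbb F_B$, and fix a nonzero $\mathbb F_2$-linear map $\chi\colon\mathbb F_B\to\mathbb F_2$. The polynomials of degree less than $2p$ over $\mathbb F_B$ form a space of dimension $m$ over $\mathbb F_2$. Choose a basis $q_1,\dots,q_m$, extend it by $q_{j+m}=q_j$, and set

$$D_j=\operatorname{diag}\big((-1)^{\chi(q_j(x))}\big)_{x\in\mathbb F_B}.$$

Suppose that $j$ runs through $m$ consecutive indices and that the $w_j$ are independent uniform bits. Then $\sum w_jq_j$ is a uniformly distributed polynomial. By interpolation, any $2p$ diagonal entries of $\prod D_j^{w_j}$ are independent uniform signs.

Our unknown is a symmetric block diagonal matrix $Z$ of order $2NB$. Its blocks $Z_{j,0},Z_{j,1}$, $1\le j\le N$, have order $B$. With $Z_j=Z_{j,0}+Z_{j,1}$, we impose

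$$\operatorname{tr}Z_1=1,\qquad Z_{j+1}=Z_{j,0}+D_jZ_{j,1}D_j\quad(1\le j<N).\tag{5}$$

Thus layer $j$ splits $Z_j$ into two parts and conjugates one of them by $D_j$. Every $Z_j$ has trace one.

The matrix $X^0=I/(2B)$ satisfies (5). Choose a real basis of the homogeneous solutions that is orthonormal for the Frobenius inner product. It identifies the real solutions of (5) with $\mathbb R^n$ and the complex solutions with $\mathbb C^n$, with origin $X^0$ and $n\le NB(B+1)$. Let $\mathcal X$ be the set of real positive semi-definite solutions. On $\mathcal X$ we have $\|X\|_F^2\le N$.

For $w\in\{0,1\}^N$, define unit vectors and linear functionals by

$$v_1=B^{-1/2}(1,\dots,1)^{\mathrm T},\qquad v_{j+1}=D_j^{w_j}v_j,\qquad z_j(Z)=v_j^{\mathrm T}Z_jv_j,$$

$$a_0(Z)=\operatorname{tr}\big((I-v_1v_1^{\mathrm T})Z_1\big),\qquad a_j(Z)=v_j^{\mathrm T}Z_{j,1-w_j}v_j\quad(1\le j<N).$$

Here $z_j$ is the mass on the path $w$ at layer $j$, and $a_j$ is the part of it that takes the wrong branch.

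We can write $a_j(Z)=\operatorname{tr}(A_jZ)$, where $A_j\succeq0$ is nonzero and depends only on $w_1,\dots,w_j$. Moreover, $\sum_j\|A_j\|_F^2\le3B$. For $X\succ0$ and real symmetric $E$,

$$|a_j(E)|\le\omega\,a_j(X),\qquad\omega:=\|X^{-1/2}EX^{-1/2}\|_F,\tag{6}$$

because $\pm E\preceq\omega X$.

**Lemma 4** (i) *On $\mathcal X$ we have $0\le a_j\le1$, and $a_j\le z_j$ for $j\ge1$. Furthermore,*

$$\sum_{j=0}^{N-1}a_j\ge1-z_N.\tag{7}$$

*There is a point $X^w\in\mathcal X$ at which all $a_j$ vanish.*

(ii) *Let $w$ be uniformly distributed. For $1\le k\le k_*+1$, let $\mathcal Q_k$ be a list of at most $N^c$ points of $\mathcal X$ that depends only on $w_1,\dots,w_{(k-1)m}$. With probability at least $1-1/N$,*

$$z_j(X)\le\delta/4\qquad\text{for all }k,\quad X\in\mathcal Q_k,\quad km<j\le N.\tag{8}$$

*Proof* (i) The first bounds follow from positivity and $\operatorname{tr}X_j=1$. Keeping only the branch $w_j$ in (5) gives

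$$z_{j+1}(X)\ge v_j^{\mathrm T}X_{j,w_j}v_j=z_j(X)-a_j(X).$$

Since $z_1=1-a_0$, summation proves (7). For $X^w$, take $X^w_{j,w_j}=v_jv_j^{\mathrm T}$ and $X^w_{j,1-w_j}=0$.

(ii) Fix $k$, a position in the list $\mathcal Q_k$, and $j>km$. Condition on all bits except $w_{(k-1)m+1},\dots,w_{km}$. The listed point $X$ is then fixed, and $\sqrt B\,v_j$ is a vector of $2p$-wise independent uniform signs.

For a unit vector $y$, expand $(v_j^{\mathrm T}y)^{2p}$ and compare each term with its Gaussian counterpart. This gives

$$\mathbb E(v_j^{\mathrm T}y)^{2p}\le(2p-1)!!\,B^{-p}\le(p/B)^p.$$

The matrix $X_j$ is a convex combination of matrices $yy^{\mathrm T}$. By Jensen's inequality, $\mathbb E\,z_j(X)^p\le(p/B)^p$. Since $\delta/4\ge3p/B$, Markov's inequality gives

$$\mathbb P\{z_j(X)>\delta/4\}\le3^{-p}\le N^{-c-3}.$$

There are at most $N^{c+2}$ such events. ∎

This lemma is the source of the square root. A chain of $N$ links stays hidden with blocks of order $N\ln N$, so the barrier parameter is only of order $N^2\ln N$.

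### 4.2 The Lower Bound for Complex Symmetric Systems

Put $\sigma=1/(4M)$. Writing the complex solutions of (5) as $Z=X+\mathrm iY$, define

$$\mathbb D=\{Z:\pm Y\prec\sigma X\},\qquad K=\{Z:\pm Y\preceq\tfrac\sigma2X\},$$

$$b(Z)=-\ln\det(X+2Y/\sigma)-\ln\det(X-2Y/\sigma).$$

Then $b$ is a barrier for $K$ with $\nu=4NB$. Its minimizer is $X^0$, since $\operatorname{tr}Z$ is constant under (5).

For $Z\in\mathbb D$ we have $X\succ0$ and $X\in\mathcal X$. The inequality $\operatorname{tr}((\sigma X-Y)(\sigma X+Y))\ge0$ gives $\|Y\|_F\le\sigma\|X\|_F$. Hence

$$\|Z\|_F\le2\sqrt N,\qquad|\arg a_j(Z)|\le\sigma,\qquad a_j(X)\le|a_j(Z)|\le2a_j(X).\tag{9}$$

Condition (A2) holds with $\beta=8/\sigma=32M$. Indeed, suppose that $Z\pm(E_1+\mathrm iE_2)\in\operatorname{int}K$. Adding the defining inequalities in pairs gives

$$\pm E_1\preceq X,\qquad\pm E_2\preceq X,\qquad\pm Y\prec\tfrac\sigma2X.$$

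For $|\zeta|\le\sigma/8$, the matrix $Z+\zeta(E_1+\mathrm iE_2)$ therefore has real part at least $\frac34X$. Its imaginary part lies strictly between $-\frac{3\sigma}4X$ and $\frac{3\sigma}4X$, so the matrix belongs to $\mathbb D$.

**Theorem 2** *For these $\mathbb D$, $K$ and $b$, we have $\nu=\Theta(N^2\ln N)$ and $\beta=O(\ln N)$. There is a constant $C$ with the following property. For every deterministic method that uses at most*

$$k_*=\Theta\big(\sqrt\nu/\ln^{5/2}\nu\big)$$

*rounds of at most $N^c$ points each, there is a rational map $F$ satisfying Assumption 1 with $R/r\le N^C$, on which the output satisfies*

$$\|F(\hat u)\|>N^{-C}\Gamma.$$

By Theorem 1, the BN method reaches the residual $N^{-C}\Gamma$ on every such map in $O(\sqrt\nu\ln^2\nu)$ rounds of one point each.

*Proof* **Step 1. Penalties with prescribed double zeros.** On the sector $|\arg a|\le\pi/(3M)$, put

$$\xi=(a/\delta)^M,\qquad g(a)=\frac\xi{1+\xi}.$$

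The function $g$ is very small for $|a|\le\delta/2$, but an exact evaluation would still detect it. We remove this information with a Blaschke product.

Suppose that each $j$ has been assigned a list of at most $N^{c+1}$ nonzero numbers with $|\arg a|\le\sigma$ and $|a|\le\delta/2$. Let $\xi_l$ be the corresponding values of $\xi$, and define

$$g_j(a)=g(a)\prod_l\left(\frac{\xi-\xi_l}{\xi+\bar\xi_l}\cdot\frac{\xi-\bar\xi_l}{\xi+\xi_l}\right)^2.$$

Then $g_j$ and $g_j'$ vanish at all listed numbers. Moreover, $|g_j|\le1$ on the sector, and $0\le g_j\le1$ on the positive axis.

On the sector, $\operatorname{Re}\xi\ge|\xi|/2$ and $|g|\le|\xi|$. Each of the at most $4N^{c+1}$ Blaschke factors has modulus at most one. It differs from one by at most $2|\xi_l|/\operatorname{Re}\xi\le4\cdot2^{-M}/|\xi|$. Therefore

$$|g_j-g|\le16N^{c+1}2^{-M}\le16N^{-6}.\tag{10}$$

If $|\arg a|\le\sigma$, the disc of radius $|a|/(2M)$ about $a$ lies in the sector. Cauchy's estimate gives

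$$|g_j'(a)-g'(a)|\le\frac{32MN^{-6}}{|a|},\qquad|g_j'(a)|\le\frac{2M}{|a|}.\tag{11}$$

Let $\phi_j(a)=\int_0^ag_j$ and $\eta=N^{-3}$. Define

$$f(Z)=\sum_{j=0}^{N-1}\phi_j(a_j(Z))-\eta\ln\det Z,\qquad F=\mathrm e^{\mathrm i\pi/4}\nabla f.\tag{12}$$

The logarithm is the branch on the convex set $\mathbb D$ that is real at real points. The gradient consists of the complex partial derivatives in the coordinates of Sect. 4.1. Thus $F$ is rational, and $F'$ is complex symmetric.

Steps 2–4 hold for every $w$ and every choice of the lists.

**Step 2. The structure condition.** For a real direction $E\ne0$,

$$D^2f(Z)[E,E]=\sum_jg_j'(a_j(Z))\,a_j(E)^2+\eta\operatorname{tr}(Z^{-1}EZ^{-1}E).$$

A real congruence reduces $X$ to $I$ and $Y$ to $\operatorname{diag}(y_k)$, with $|y_k|<\sigma$. If it takes $E$ to $\tilde E$, the trace equals

$$\sum_{k,l}\frac{\tilde E_{kl}^2}{(1+\mathrm iy_k)(1+\mathrm iy_l)}.$$

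With $\omega$ as in (6), this differs from $\omega^2$ by at most $2\sigma\omega^2$. The same congruence shows that $\operatorname{Re}Z^{-1}\succ0$.

By (6), (9) and (11), replacing every $g_j'$ by $g'$ changes the first sum by at most $32MN^{-5}\omega^2$. Hence

$$D^2f(Z)[E,E]=\sum_jg'(a_j(Z))\,a_j(E)^2+\eta\omega^2(1+\theta),\qquad|\theta|\le2\sigma+32MN^{-2}<\tfrac12.$$

For $|\arg a|\le\sigma$ we have $|\arg\xi|\le1/4$. The formula

$$g'(a)=\frac M{a(\xi+2+\xi^{-1})}$$

then gives $|\arg g'(a)|\le1/2$. It follows that $D^2f(Z)[E,E]$ is nonzero and has argument in $(-\pi/4,\pi/4)$. Thus both $W$ and $T$ are positive definite, and (A1) holds.

**Step 3. The location condition.** On the interior of $\mathcal X$, the function $f$ is real, and it tends to $+\infty$ at the boundary. It has a minimizer $X_*\succ0$, and $F(X_*)=0$. The equation $Df(X_*)[X^0-X_*]=0$ gives

$$\frac\eta{2B}\operatorname{tr}X_*^{-1}=2NB\eta+\sum_jg_j(a_j(X_*))\big(a_j(X^0)-a_j(X_*)\big)\le2N.$$

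Hence $X_*\succeq\eta I/(4NB)$, and (A3) holds with $r=\sigma\eta/(16NB)$.

By (9), $R\le4\sqrt N$. Since $a_j(X^0)\ge1/(2B)$, the bounds on $g_j$ and $g_j'$ give

$$\|F(X^0)\|\le\sqrt{3NB},\qquad\|F'(X^0)\|\le12MB^2+4\eta B^2.$$

Thus $R/r$ and $\Gamma$ are bounded by a fixed power of $N$.

**Step 4. A small residual requires the end of the path.** Let $Z=X+\mathrm iY\in\mathbb D$ satisfy $z_N(X)\le\delta/4$. Since $a_j(X^w)=0$,

$$Df(Z)[Z-X^w]=\sum_jg_j(a_j(Z))\,a_j(Z)-2NB\eta+\eta\operatorname{tr}(Z^{-1}X^w).$$

The last term has nonnegative real part. Also, $|1+\xi|\ge\max\{1,|\xi|\}$ implies $|a-ag(a)|\le\delta$. By (7), (9) and (10),

$$\operatorname{Re}Df(Z)[Z-X^w]\ge1-\frac\delta4-N\delta-32N^{-5}-2NB\eta\ge\frac12.$$

As $\|Z-X^w\|_F\le3\sqrt N$, we conclude that

$$\|F(Z)\|\ge\frac1{6\sqrt N}.\tag{13}$$

**Step 5. The choice of the path and the lists.** We may assume that the method uses exactly $k_*$ rounds. For each $w$, simulate it as follows.

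- In round $k$, answer with the map obtained from (12) by deleting all terms with $j>km$.
- The list for $j$ consists of the numbers $a_j(Z)$ of modulus at most $\delta/2$, where $Z$ runs through the points queried in rounds $k$ with $km<j$.

This definition is not circular, because the lists needed in round $k$ involve only earlier rounds. By induction, the answers in round $k$ depend only on $w_1,\dots,w_{km}$. The queries in round $k$ therefore depend only on $w_1,\dots,w_{(k-1)m}$.

Regard the output as a query in round $k_*+1$, and apply Lemma 4(ii) to the real parts of the queries. Fix a $w$ for which (8) holds. Let $F$ be the full map (12), with the lists produced by this simulation.

Suppose that $Z$ was queried in round $k\le k_*$ and that $j>km$. Then $|a_j(Z)|\le\delta/2$ by Lemma 4(i), (8) and (9). Hence $a_j(Z)$ belongs to the list for $j$, and term $j$ contributes nothing to $F(Z)$ or $F'(Z)$.

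All simulated answers are therefore exact answers for $F$, and the method returns the simulated output on $F$. By (8), this output has $z_N\le\delta/4$. Now (13) and Step 3 prove the theorem. ∎

### 4.3 The Lower Bound for Interior-Point Methods

We call a convex function $f\in C^3$ *compatible* with a barrier $b$ if

$$|D^3f(u)[h,h,h]|\le D^2f(u)[h,h]\,\|h\|_u.\tag{14}$$

Up to normalization, this is the condition of [17, Sect. 3.2]. Started at the minimizer of $b$, the path-following method given there reduces the error to $\varepsilon(\max f-\min f)$ in $O(\sqrt\nu\ln(2\nu/\varepsilon))$ Newton steps.

A *local oracle* is one whose answer depends only on the germ of the function at the query point. In particular, it may return every derivative that exists there.

**Theorem 3** *Equip $\mathcal X$ with the barrier $b=-(16M)^2\ln\det X$, whose parameter is $\nu=512M^2NB$. Consider any randomized method that uses at most*

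$$k_*=\Theta\big(\sqrt\nu/\ln^{7/2}\nu\big)$$

*rounds of at most $N^c$ calls to a local oracle on $\mathcal X$. There is a compatible function $f$ with $0\le f\le N+1$ and $f(X^0)\le17/16$ such that, with probability at least $1-1/N$, the output $\hat X\in\mathcal X$ satisfies*

$$f(\hat X)-\min_{\mathcal X}f\ge5/8.$$

Path following reaches the error $1/2$ on these functions in $O(\sqrt\nu\ln\nu)$ steps.

*Proof* Define $\phi$ by $\phi(0)=\phi'(0)=0$ and

$$\phi''(a)=\gamma\delta^{-1}(1-s^2)_+^M,\qquad s=4a/\delta-3,$$

where $\gamma$ is chosen so that $\int\phi''=1$. Since $1-s^2\ge1-|s|$ on $[-1,1]$, we have $\gamma\le4M$. The function $\phi$ is convex and vanishes for $a\le\delta/2$. It satisfies $a-\delta\le\phi(a)\le a$ for $a\ge0$.

Distinguishing the cases $1-s^2\ge1/2$ and $1-s^2<1/2$, we obtain

$$a|\phi'''(a)|\le16M\big(\phi''(a)+16MN2^{-M}\big).$$

Put

$$f_w(X)=\sum_{j=0}^{N-1}\phi(a_j(X))+\frac{\|X\|_F^2}{16N}.$$

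By (6) and $\sum_ja_j(E)^2\le3B\|E\|_F^2$,

$$|D^3f_w[E,E,E]|\le16M\omega\Big(\sum_j\phi''(a_j(X))a_j(E)^2+48MNB2^{-M}\|E\|_F^2\Big).$$

For large $N$ we have $48MNB2^{-M}\le1/(8N)$, so the bracket is at most $D^2f_w[E,E]$. Since $16M\omega=\|E\|_X$, condition (14) holds.

Clearly $0\le f_w\le N+1$ and $\min f_w\le f_w(X^w)\le1/16$. At $X^0$, only the penalty with $j=0$ is nonzero, so $f_w(X^0)\le17/16$.

Fix the random choices of the method. In round $k$, answer with the function obtained from $f_w$ by deleting the penalties with $j>km$. As in Step 5, Lemma 4(ii) applies.

On the event (8), each deleted penalty vanishes near the points of that round, so the simulation is the true run. By (7), the output then satisfies

$$f_w(\hat X)\ge1-\delta/4-N\delta\ge11/16.$$

This event has probability at least $1-1/N$ for every fixed choice of the randomness. Averaging gives a single $w$ with the asserted property. ∎

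The bound also holds when the objective is linear and the barrier itself is the unknown.

**Corollary 1** *With $b$, $\nu$ and $f_w$ as above, the convex body*

$$K_w=\{(X,y):X\in\mathcal X,\ f_w(X)\le y\le2\}$$

*has the $(4\nu+5)$-self-concordant barrier*

$$4b(X)-4\ln(y-f_w(X))-\ln(2-y).$$

*Suppose that a randomized method is given the interior point $(X^0,3/2)$. Let it use at most $k_*$ rounds, each with at most $N^c$ membership tests or calls to a local oracle for this barrier. For some $w$, it returns a point of $K_w$ with $y\le\min_{K_w}y+1/2$ with probability at most $1/N$.*

*Proof* The barrier property is the usual epigraph calculation [17]. Put $s=y-f_w$ and $\Psi=b-\ln s$. Along a fixed direction, write

$$\alpha_1=|Ds|/s,\qquad\alpha_2=(D^2f_w/s)^{1/2},\qquad\alpha_3=(D^2b)^{1/2}.$$

Then $D^2\Psi=\alpha_1^2+\alpha_2^2+\alpha_3^2$ and $|D\Psi|^2\le(\nu+1)D^2\Psi$. By (14),

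$$|D^3\Psi|\le2\alpha_1^3+3\alpha_1\alpha_2^2+\alpha_2^2\alpha_3+2\alpha_3^3\le4(D^2\Psi)^{3/2}.$$

Thus $4\Psi$ has parameter $4\nu+4$, and the last logarithm adds one.

Every permitted query can be answered with at most one local query to $f_w$. The claim now follows from the proof of Theorem 3. ∎

The diameter of $K_w$ and the reciprocal distance from $(X^0,3/2)$ to its boundary are polynomial in $N$. Standard path following therefore solves this problem in $O(\sqrt\nu\ln\nu)$ steps.

### 4.4 Convex Sets Without the Nontangential Condition

If (A2) is dropped, the dimension takes the place of $\sqrt\nu$. The two arguments are classical in form: the center of gravity method, and a chain function of the type used in [2].

**Theorem 4** (i) *Assume* (A1), (A3) *and $L=\sup_{\operatorname{int}K}\|F'\|<\infty$. For $0<\varepsilon<1$, a point with $\|F(u)\|\le\varepsilon Lr$ can be found with $O\big(n\ln\frac R{r\varepsilon}\big)$ values of $F$.*

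(ii) *For large $N$ and $n=3N$, there is a convex domain whose closure $K$ has a barrier with $\nu=2$, and for which the following holds. For every deterministic method that evaluates $F$ and $F'$ at fewer than $N$ points, there is a cubic map satisfying* (A1) *and* (A3), *with $L$, $\Gamma$, $R$ and $1/r$ polynomially bounded in $N$, such that*

$$\|F(\hat u)\|\ge N^{-7/2}/16.$$

*Proof* (i) Start with $K$. Evaluate $H$ at the centroid $u_k$ of the current body, and stop if the value is zero. Otherwise keep the points $v$ with $\langle H(u_k),v-u_k\rangle\le0$. A cut through the centroid keeps at most the fraction $1-1/\mathrm e$ of the volume [8].

After the stated number of steps, some point within $\varepsilon r/2$ of $u_*$ has been removed. For the corresponding $k$,

$$\langle H(u_k),u_k-u_*\rangle<\tfrac12\varepsilon r\|H(u_k)\|.$$

The average of $H'$ over the segment $[u_*,u_k]$ satisfies (3), and its symmetric part has norm at most $\sqrt2L$. Hence

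$$\|H(u_k)\|^2\le2\sqrt2L\,\langle H(u_k),u_k-u_*\rangle.$$

The two inequalities give $\|F(u_k)\|\le\varepsilon Lr$.

(ii) Let $\rho=N^{-3}$, $\eta=N^{-5}$, and

$$\mathbb D=\{x+\mathrm iy:\|x\|<2\sqrt N,\ \|y\|<\rho\}.$$

The barrier $-\ln(4N-\|x\|^2)-\ln(\rho^2-\|y\|^2)$ has parameter two.

For real orthonormal vectors $e_1,\dots,e_N$, put $s_0=1-e_1^{\mathrm T}u$ and $s_j=(e_j-e_{j+1})^{\mathrm T}u$ for $1\le j<N$. Define

$$f(u)=\frac14\sum_{j=0}^{N-1}s_j^4+\frac\eta2u^{\mathrm T}u,\qquad F=\mathrm e^{\mathrm i\pi/4}\nabla f.$$

On $\mathbb D$ we have $\operatorname{Re}s_j^2-|\operatorname{Im}s_j^2|\ge-2(\operatorname{Im}s_j)^2\ge-4\rho^2$. For real $h\ne0$, it follows that

$$\operatorname{Re}D^2f[h,h]-|\operatorname{Im}D^2f[h,h]|\ge(\eta-48\rho^2)\|h\|^2>0.$$

This proves (A1).

All $s_j$ vanish at $e=\sum_je_j$. Comparison with $f(e)$ shows that the real minimizer of $f$ has norm at most $\sqrt N$. Thus (A3) holds with $r=\rho$. The remaining data are clearly polynomially bounded.

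We may assume that the method makes $N-1$ queries, and we count its output as point $N$. After point $k$ is chosen, take $e_k$ orthogonal to $e_1,\dots,e_{k-1}$ and to the real and imaginary parts of the first $k$ points. This is possible since $n=3N$. At point $k$, all $s_j$ with $j\ge k$ vanish. The answer there depends only on $e_1,\dots,e_k$, so the construction is consistent.

At the output, $\sum_js_j=1$, and hence $\sum_j(\operatorname{Re}s_j)^4\ge N^{-3}$. Using $\operatorname{Re}s^4\ge\frac12(\operatorname{Re}s)^4-17(\operatorname{Im}s)^4$, we obtain

$$\operatorname{Re}Df(\hat u)[\hat u-e]\ge\tfrac12N^{-3}-68N\rho^4-12N\eta\ge\tfrac14N^{-3}.$$

Since $\|\hat u-e\|\le4\sqrt N$, the claim follows. ∎

## 5 Examples

We check the assumptions analytically and report no numerical experiments.

**Example 1** The first test problem of [13], with a right-hand side $d$, has the form

$$F(u)=Au+\gamma\big(1+\tfrac{\mathrm i}2\big)\big(u_1^{4/3},\dots,u_n^{4/3}\big)^{\mathrm T}-d,$$

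where $\gamma>0$ and the constant matrix $A$ satisfies (2). Since $\arctan\frac12>\pi/7$, condition (A1) holds on the product of the sectors $|\arg u_j|<3\pi/7$.

Let $K$ be the product of the triangles $|\operatorname{Im}u_j|\le\operatorname{Re}u_j\le\rho$. Its logarithmic barrier has $\nu=3n$. If $u\pm h\in\operatorname{int}K$, then $u_j+h_j$ and $u_j-h_j$ form an acute angle, so $|h_j|<|u_j|$. For $|\zeta|\le1/2$ we get

$$|\arg(u_j+\zeta h_j)|<\pi/4+\pi/6<3\pi/7.$$

Thus (A2) holds with $\beta=2$, although $K$ touches the branch points.

Whenever the zero lies inside $K$, Theorem 1 gives $O\big(\sqrt n\ln\frac{nR}{r\varepsilon}\big)$ steps, with no further dependence on $A$, $\gamma$ or $d$. The barrier couples only the real and imaginary parts of each coordinate, so sparsity is preserved.

**Example 2** Let $\mathbb D$ be the open unit ball of any complex norm, and let $K$ be the closed ball of radius $\rho<1$. If $u\pm h\in\operatorname{int}K$, then both $u$ and $h$ have norm less than $\rho$. Hence (A2) holds with $\beta=\max\{1,\rho/(1-\rho)\}$.

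For the maximum norm, $-\sum_j\ln(\rho^2-|u_j|^2)$ is a barrier with $\nu=n$. For an arbitrary norm, the universal barrier has $\nu\le2n$ [12], although it may be expensive to evaluate.

## 6 Conclusion

On nontangential convex sets, the structure (2) is enough for a global $\sqrt\nu$ bound without Hölder constants or condition numbers. On the spectrahedra of Sect. 4, at inverse polynomial accuracy, no deterministic method improves this bound by more than logarithmic factors. The exponent $1/2$ is also optimal for real compatible functions and for barriers given by a local oracle, even with randomization and polynomially many parallel queries.

These lower bounds count evaluations, so they do not apply to linear or semidefinite programs whose data are given explicitly. We have not shown that the dependence on $\beta$ or on $\ln(1/\varepsilon)$ is optimal. Our examples have dimension about $\nu^{3/2}$. It remains open whether $\sqrt n$ is necessary in terms of the dimension, and whether $\sqrt\nu$ is necessary on polytopes.
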